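# Quantum Information Transmission Over Isometric Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a deterministic classical relay channel equals its cut-set bound. We ask what holds for the quantum counterpart: a finite-dimensional relay channel that is an isometry, so that whatever misses the destination reaches the relay. We show that every unitary relay channel is perfect. Without any assistance, its quantum capacity is the logarithm of the smaller of the sender's and the destination's dimensions. The main ingredient is a decode-forward scheme in which the relay synchronizes with the sender by itself, without feedback or prior entanglement. For general isometries, we give a single-letter test for whether the capacity reaches the sender's dimension bound. A dual test for the destination's dimension bound is decisive except in one boundary case. When classical communication among the three terminals is free, we determine the capacity of every isometric relay channel, and it is a single-letter cut-set formula. Without classical communication, the cut-set bound can fail to be tight, even if all three terminals share unlimited entanglement.

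## I. Introduction

A quantum relay is useful because it collects part of what the channel would otherwise lose to the environment. Unlike a passive observer, it can feed what it has collected back into the channel. Its transmission then interacts with that of the sender, and part of both signals may return to the relay. The no-cloning theorem prevents the sender and the relay from coordinating through a shared copy of the message.

The fully quantum relay channel $\mathcal N_{AD\to BE}$ was introduced by Pereg [1] for classical messages. Ilin and Pereg [2] formulated the transmission of quantum information over it. Here $A$ and $D$ are the inputs of the sender and the relay, and $E$ and $B$ are the outputs at the relay and the destination. Exact quantum rates are known in several models where the relay has a separate outgoing link. These include repeater chains of distillable channels with classical assistance [3] and two Pauli models with a rate-limited relay link [4]. Bounds for the general model with a separate link appear in [5].

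In the classical theory [6], a basic solved case is the deterministic relay channel. With inputs $X,X_1$ and outputs $Y,Y_1$, its capacity is the cut-set bound $\max\min\{H(YY_1|X_1),H(Y)\}$, by a theorem of El Gamal and Aref [7]. The natural quantum analogue is an isometry $V_{AD\to BE}$, for which the relay is the entire environment.

Parts of this model have been studied under other names. Smolin, Verstraete and Winter [8] considered a helper who measures the environment's output and announces the result. This is the case of trivial $D$, and the capacity is $\max\min\{H(A),H(B)\}$. Karumanchi et al. [9] considered a helper who only sets the environment's input. Kretschmann and Werner [10, Th. 1] showed that an isometric memory channel has full capacity. Their theorem covers the case $|E|\le|D|$, where the relay can retransmit everything it receives.

In this work, we ask whether a relay that controls both ends of the environment can make the channel perfect, and whether it attains the cut-set bound. The answer has three parts.

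First, every unitary relay channel has unassisted quantum capacity
$$C_{\rm Q}=\log\min\{|A|,|B|\}.$$
The new case is $|A|>|B|$, where the relay receives more than it can retransmit. We deduce this from single-letter criteria for general isometries.

Second, with free classical communication, every isometric relay channel has capacity
$$C_{\leftrightarrow}=\max_{\sigma_{AD}}\min\{H(A|D),\,H(B)\}.$$
This is a quantum version of the deterministic case of [7], and it contains the formula of [8].

Third, without classical communication, the cut-set bound is not always tight. We give an explicit isometry for which the gap is arbitrarily large, both without assistance and with unlimited entanglement. One should not expect a general unassisted formula: trivial $D$ already includes every point-to-point channel, and a recent preprint shows that the quantum capacity of these is uncomputable [11].

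The main technical contribution is the self-synchronizing scheme. Its encoder works backward in time, as in [12], [13], and it uses a stack as in bits-back coding [14]. Backward encoding alone would require an initial quantum transmission from the sender to the relay. We prove that this transmission can be omitted. The other achievability proofs combine block Markov coding with decoupling [15], state merging [16], and the recycling of entanglement from [12].

Sec. II sets the notation and Sec. III defines the codes. The results are stated in Sec. IV and interpreted in Sec. V. Sec. VI presents the example, and Sec. VII concludes. The proofs are in the appendices.

## II. Preliminaries and Notation

Channel inputs and outputs are finite-dimensional, $|A|$ is the dimension of $A$, and $\pi_A=\mathbb 1/|A|$. Logarithms are in base 2, $h_2$ is the binary entropy, and $(x)_+=\max\{x,0\}$. We write $H$ for the von Neumann entropy, $I(A;B)$ for the mutual information, and $I(A\rangle B)=-H(A|B)$ for the coherent information. We freely use strong subadditivity, data processing, continuity of entropy, Schumacher compression and entanglement concentration [17].

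A relay channel is *isometric* if $\mathcal N(\rho)=V\rho V^\dagger$ for an isometry $V_{AD\to BE}$. It is *unitary* if, in addition, $|A||D|=|B||E|$.

Given an input state $\sigma_{AD}$, we write $\omega_{BE}=V\sigma V^\dagger$, and $F$ denotes a purifying system. Entropies in single-letter formulas refer to these states. Since $H(F)=H(AD)=H(BE)$,
$$
\begin{aligned}
I(F;A|D)&=H(A)+H(A|D),\\
I(F;B)&=H(B)+H(B|E)=H(AD)+H(B)-H(E),\\
I(F;E)&=2H(AD)-I(F;B).
\end{aligned}\tag{1}
$$
The functions $H(B)$, $H(A|D)$, $I(F;A|D)$ and $I(F;B)$ are concave in $\sigma$.

## III. Coding Scheme

We use the strictly causal model of [2]. A $(2^{nQ},n)$ code has three components:

- Alice's encoder, which maps a message system $M$ of dimension $2^{nQ}$ to $A^n$.
- The relay's maps. At time $i$, the relay produces $D_i$ from its quantum memory, and afterwards it adds $E_i$ to that memory.
- Bob's decoder, which maps $B^n$ to $\hat M$.

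A rate is achievable if the trace distance between $\Psi_{RM}$ and the final state of $R\hat M$ vanishes uniformly over all inputs $\Psi_{RM}$. The supremum of achievable rates is $C_{\rm Q}$. Our converses only test the maximally entangled input, so all statements about $C_{\rm Q}$ also hold for the entanglement-generation capacity of [2].

We allow the relay any finite memory, whereas [2] allows one $E$ system per elapsed round. Our codes for $C_{\rm Q}$ repeat a fixed inner protocol. They therefore fit that restriction after a constant number of idle rounds. (If $|E|=1$, the relay is not needed.)

We also consider three kinds of assistance:

- $C_{\rm Q\text{-}EA}$: Alice and Bob share unlimited entanglement, as in [2].
- $C^*_{\rm Q\text{-}EA}$: all three terminals share an arbitrary entangled state.
- $C_\leftrightarrow$: there is no prior entanglement, but the three terminals may use local operations and classical communication (LOCC) before, between and after the channel uses. By teleportation, this is the optimal rate of Alice–Bob ebits.

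Thus $C_{\rm Q}\le C_{\rm Q\text{-}EA}\le C^*_{\rm Q\text{-}EA}$ and $C_{\rm Q}\le C_\leftrightarrow$.

## IV. Main Results

Throughout this section, the relay channel is isometric.

### A. Cut-Set Bounds and Achievable Rates

Define
$$
\begin{aligned}
\mathsf Q_{\leftrightarrow}&=\max_\sigma\min\{H(A|D),\,H(B)\},\\
\mathsf Q_{\rm CS}&=\max_\sigma\min\{H(A|D),\,\tfrac12I(F;B)\},\\
\mathsf Q_{\rm EA,CS}&=\max_\sigma\min\{\tfrac12I(F;A|D),\,\tfrac12I(F;B)\}.
\end{aligned}
$$
The subscript 'CS' stands for cut-set.

**Proposition 1.** $C_\leftrightarrow\le\mathsf Q_\leftrightarrow$, $\;C_{\rm Q}\le\mathsf Q_{\rm CS}$, and $C^*_{\rm Q\text{-}EA}\le\mathsf Q_{\rm EA,CS}$.

In particular, none of the capacities exceeds $\log\min\{|A|,|B|\}$. We have two lower bounds, one for product inputs and one for product outputs.

**Proposition 2 (Compress-forward).** If $\sigma_{AD}=\sigma_A\otimes\sigma_D$, then
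$$C_{\rm Q}\ge\min\{H(A),\,H(B)+H(D)-H(E)\}.$$

**Theorem 3 (Self-synchronizing decode-forward).** Let $\sigma_{AD}$ be an input state, possibly entangled, such that $\omega_{BE}=\omega_B\otimes\omega_E$ and $H(E)>H(D)$. Then
$$C_{\rm Q}\ge H(B).$$

These three statements are proved in Appendices B, C and D, respectively.

*Remark 1.* We do not use the lower bounds stated in [2]. The full decode-forward expression there is always zero, because $I(A_1\rangle B)+I(A_1\rangle E)\le0$. The partial decode-forward expression does not charge for distributing the joint input state. For trivial $A$ and a noiseless link $D\to B$, it equals $\log|D|$, while the capacity is zero. In Theorem 3, all sender–relay correlation is created through the channel.

### B. Perfect Transmission (Unassisted)

Define
$$
\mathsf M_A=\max_{\sigma=\pi_A\otimes\sigma_D}\big[H(B)+H(D)-H(E)\big]-\log|A|,
$$
$$
\mathsf M_B=\max_{\sigma:\ \omega=\pi_B\otimes\omega_E}\big[H(E)-H(D)\big],
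$$
where $\mathsf M_B=-\infty$ if no input has such an output.

**Theorem 4.**

(a) $C_{\rm Q}=\log|A|$ if and only if $\mathsf M_A\ge0$. If $\mathsf M_A<0$, then even $C^*_{\rm Q\text{-}EA}<\log|A|$.

(b) If $\mathsf M_B>0$, then $C_{\rm Q}=\log|B|$. If $\mathsf M_B<0$, then $C_{\rm Q}<\log|B|$.

We do not settle the case $\mathsf M_B=0$ in general. It is not needed for the next result.

**Theorem 5.** For every unitary relay channel,
$$C_{\rm Q}=C_{\rm Q\text{-}EA}=C^*_{\rm Q\text{-}EA}=C_\leftrightarrow=\log\min\{|A|,|B|\}.$$

Both theorems are proved in Appendix E.

### C. Capacity With Classical Assistance

**Theorem 6.** For every isometric relay channel,
$$C_\leftrightarrow=\max_{\sigma_{AD}}\min\{H(A|D),\,H(B)\}.$$

The proof is in Appendix E. The formula is a concave maximization with no auxiliary systems.

*Remark 2.* The same formula gives the secret-key capacity with a trusted relay and public discussion. Given the transcript, the Holevo bound limits the mutual information between Alice's and Bob's keys by each of the two entanglement entropies bounded in Appendix B. Hence trusting the relay with the key does not increase the rate.

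### D. Entanglement-Assisted Capacity

**Theorem 7.** For every $d\ge2$, the isometric relay channel of Sec. VI satisfies
$$C_{\rm Q}\le1,\qquad \mathsf Q_{\rm CS}\ge\tfrac13\log d,$$
$$C^*_{\rm Q\text{-}EA}\le\tfrac25\log d+1,\qquad \mathsf Q_{\rm EA,CS}\ge\tfrac12\log d.$$
Both cut-set bounds are therefore strict for $d>2^{10}$, and both gaps are unbounded in $d$.

The cut-set bounds are evaluated in Sec. VI. The upper bounds are proved in Appendix F.

## V. Interpretation

*a) Two ways to close the loop.* The only loss in an isometric channel is what the relay keeps. In Proposition 2, the relay extracts $\frac12I(F;E)$ qubits per use from its output and keeps a remainder that is independent of the message. Nothing is lost if these qubits fit into its next transmission, of size $H(D)$.

Theorem 3 reverses this picture in time. Alice decides what the relay should receive, namely the material for its later transmissions. She then runs the channel backward to find the required inputs. The condition $H(E)>H(D)$ ensures that this material fits.

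*b) Synchronization.* Alice's backward computation ends with a register that the relay should hold at time zero, and she has no link on which to send it. The relay starts instead from a maximally mixed guess. It tests its outputs for consistency and guesses again after every failed test.

Alice never learns of these failures. However, the unsent part of her codeword is entangled with the past only through a small register, so a fresh guess can succeed at any time. We show that the relay restarts in a vanishing fraction of the rounds. The entropy it accumulates is then negligible, and an outer code removes the damage.

*c) Classical assistance.* With LOCC, Alice can teleport the relay's input at a cost of $H(D)$ ebits. After the channel use, the relay merges its output back to her, which returns $H(E|B)$ ebits. The process sustains itself when $H(E|B)\ge H(D)$. This inequality is equivalent to $H(A|D)\ge H(B)$, the comparison of the two cuts.

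## VI. Example: The Agreement Channel

Let $|A|=|D|=d$, and set
$$
V|x\rangle_A|y\rangle_D=|b(x,y)\rangle_B\,|x,y\rangle_E,\qquad
b(x,y)=\begin{cases}x&\text{if }x=y,\\ \perp&\text{otherwise.}\end{cases}
$$
This is a coherent version of a deterministic classical channel. Bob receives a symbol only when Alice and the relay agree on it.

Take a classical input that is a uniformly random equal pair with probability $p$, and a uniformly random unequal pair otherwise. Then $H(A)=\log d$, and
$$H(A|D)=h_2(p)+(1-p)\log(d-1),$$
$$I(F;B)=H(B)=h_2(p)+p\log d.$$
The choices $p=1$, $p=\frac23$ and $p=\frac12$ give, respectively,
$$\mathsf Q_{\rm EA,CS}\ge\tfrac12\log d,\qquad\mathsf Q_{\rm CS}\ge\tfrac13\log d,\qquad C_\leftrightarrow\ge\tfrac12\log d.$$

For an arbitrary input with agreement probability $p$, we have $H(B)\le1+p\log d$. Measuring both inputs and applying Fano's inequality gives $H(A|D)\le1+(1-p)\log d$. Hence
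$$\tfrac12\log d\le C_\leftrightarrow\le\tfrac12\log d+1.$$

Correlated inputs are essential in Theorem 6. For a product input, Bob's symbol $x$ has probability $r_x=\langle x|\sigma_A|x\rangle\langle x|\sigma_D|x\rangle$, and $\sum_x\sqrt{r_x}\le1$. The Rényi entropy of order $1/2$ of $B$ is then at most 2, so $H(B)\le2$ for every $d$.

## VII. Summary and Discussion

For unitary relay channels, the quantum capacity depends only on the dimensions. For isometric relay channels, free classical communication makes the cut-set bound achievable, while shared entanglement does not always do so. Without assistance, single-letter tests decide whether either dimension bound is attained, apart from the case $\mathsf M_B=0$.

In that case, the stack in our scheme loses its negative drift, and a different argument is needed. It would also be interesting to extend self-synchronization to several relays that cannot coordinate their restarts, and to find how much classical communication Theorem 6 requires.

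## Appendix A: Analytic Tools

We use four published results. Errors vanish as the number of copies grows.

**(T1) Channel coding** [17], [18]. If a channel maps one part of a pure state with reference $R$ to an output $B$, then its quantum capacity is at least $I(R\rangle B)$, under the worst-case error criterion. A fixed relay protocol for $N$ uses defines a channel $A^N\to B^N$ that can be repeated independently. Hence $C_{\rm Q}\ge\frac1NI(R\rangle B^N)$.

**(T2) Fully quantum Slepian–Wolf** [15]. For a pure state $\omega_{FBE}$ and $z>\frac12I(F;E)$, there are isometries $E^n\to ZJ$ such that $\log|Z|\le nz$ and $I(J;F^n)=o(n)$ on $\omega^{\otimes n}$.

**(T3) State merging** [16]. If $H(E|F)<0$ in a pure state $\omega_{FBE}$, then LOCC can transfer $E^n$ to the holder of $F^n$ while preserving $\omega^{\otimes n}$. These two parties also obtain $-nH(E|F)-o(n)$ ebits.

**(T4) Entanglement of assistance** [8, Th. 1]. From copies of a pure state on $XYZ$, LOCC with the help of $Z$ yields $\min\{H(X),H(Y)\}$ ebits per copy between $X$ and $Y$.

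We also need an elementary fact.

**Lemma 8.** Let $\rho$ be a state and $0\le r<H(\rho)$. For large $n$, there are states $\tau_n$, supported within the support of $\rho^{\otimes n}$, with $\|\tau_n-\rho^{\otimes n}\|_1\to0$ and the following property. Whenever $|Z|\le2^{nr}$, there is a finite ensemble of isometries $W_s$ from $Z$ into the support of $\tau_n$ such that
$$\mathbb E_s\,W_sXW_s^\dagger=\operatorname{Tr}(X)\,\tau_n\quad\text{for every operator }X.$$

*Proof.* Let $\tau_n$ be the normalized projection of $\rho^{\otimes n}$ onto a typical subspace, chosen so that $\|\tau_n\|_\infty\le2^{-nr}$. The eigenvalues of $|Z|\tau_n$ lie in $[0,1]$ and sum to the integer $|Z|$. Such a vector is a convex combination of $0/1$ vectors with $|Z|$ ones. Thus $\tau_n$ is a mixture of maximally mixed states on subspaces of dimension $|Z|$. Apply a uniformly random Weyl operator to $Z$, and embed the result in a subspace drawn from this mixture. ∎

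## Appendix B: Proof of Proposition 1

Let $RM$ be maximally entangled. If the error vanishes, continuity gives $I(R;\hat M)\ge2nQ-o(n)$. Both $I(R\rangle\hat M)$ and $I(\hat M\rangle R)$ are then at least $nQ-o(n)$. Let $\bar\sigma$ be the state of $A_iD_i$, averaged over $i$ and over any classical transcript.

### 1) Entanglement across the cuts

Consider an LOCC protocol in which Alice holds $R$. Let each terminal keep all discarded systems, so that each announced outcome has a single Kraus operator. The global state is then pure given the transcript.

Let $K_A$ and $K_B$ denote the systems that Alice and Bob currently hold. Their entropies, averaged over the transcript, start at zero. They do not increase under LOCC, since each is the entanglement entropy of a bipartition.

In a channel use, Alice gives up $A$ and keeps $K_A$. Her entropy changes by
$$H(K_A)-H(K_AA)=-H(A|K_A)\le H(A|D),$$
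by weak monotonicity. Bob's entropy changes by $H(B|K_B)\le H(B)$. By concavity, the final average entropies are at most $nH(A|D)_{\bar\sigma}$ and $nH(B)_{\bar\sigma}$.

Convexity and data processing for the coherent information bound $I(\hat M\rangle R)$ by Alice's final average entropy, and $I(R\rangle\hat M)$ by Bob's. Therefore
$$Q\le\min\{H(A|D),H(B)\}_{\bar\sigma}+o(1).\tag{2}$$
This also applies to unassisted codes.

### 2) Information across the cuts

Now consider a code without classical communication. Let $G$ be Bob's share of the prior entanglement, if any. The systems $RGB^{i-1}$ extend the input state of use $i$, so
$$I(R;GB^n)=\sum_iI(R;B_i|GB^{i-1})\le\sum_iI(RGB^{i-1};B_i)\le nI(F;B)_{\bar\sigma}.\tag{3}$$

Let $Y_i$ be everything that Bob and the relay hold just before use $i$, apart from $D_i$. The quantity $I(R;Y_iD_i)$ starts at zero. In round $i$, it grows by at most
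$$I(R;A_i|Y_iD_i)\le H(A_i|D_i)+H(A_i).$$
By (1) and concavity,
$$I(R;GB^n)\le nI(F;A|D)_{\bar\sigma}.\tag{4}$$

The bound on $C_\leftrightarrow$ follows from (2). The bound on $C_{\rm Q}$ follows from (2) and (3), which hold for the same $\bar\sigma$. The bound on $C^*_{\rm Q\text{-}EA}$ follows from (3) and (4). ∎

## Appendix C: Proof of Proposition 2

Put $\lambda=(I(F;E)-2H(D))_+$ and fix $\delta>0$. Choose $z<H(D)$ close to $H(D)$. Apply (T2) to a suitable fraction of $n$ copies, and place the remaining copies in $J$. For large $n$, this gives an isometry $E^n\to ZJ$ with
$$\log|Z|\le nz,\qquad I(J;F^n)\le n(\lambda+\delta).$$
Lemma 8 provides isometries $W_s:Z\to D^n$ whose average output $\tau_n$ approaches $\sigma_D^{\otimes n}$. If $H(D)=0$, we instead take $Z$ to be trivial and $\tau_n=\sigma_D^{\otimes n}$.

Alice sends $T$ blocks, each in the state $\sigma_A^{\otimes n}$, with an overall purifying system $R$. In block $j$, the relay applies $W_{S_j}$ to $Z_{j-1}$ and transmits the result. It then splits its received block into $Z_jJ_j$. Here $Z_0$ is in a fixed pure state, and the seeds $S=(S_1,\dots,S_T)$ are independent.

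Averaged over the seeds, the input of block $j$ is $\sigma_A^{\otimes n}\otimes\tau_n$. The systems $RJ^{j-1}S$ extend this input, so they can be obtained by processing a purification of it. By Uhlmann's theorem, this purification may be chosen close to $\sigma_{FAD}^{\otimes n}$. For large $n$, continuity gives
$$I(J_j;RJ^{j-1}S)\le n(\lambda+2\delta).$$
The chain rule now yields
$$I(R;J^TZ_T|S)\le nT(\lambda+2\delta)+2nH(D).$$

Fix a value of $S$ for which this bound holds. The state of $RB^{nT}J^TZ_T$ is then pure, and
$$\frac{I(R\rangle B^{nT})}{nT}=\frac{H(R)-I(R;J^TZ_T)}{nT}\ge H(A)-\lambda-2\delta-\frac{2H(D)}T.$$
Apply (T1), and let $T\to\infty$ and $\delta\to0$. By (1),
$$H(A)-\lambda=\min\{H(A),\,H(B)+H(D)-H(E)\}.\qquad∎$$

## Appendix D: Proof of Theorem 3

### 1) Blocking

The support of $\omega_B\otimes\omega_E$ lies in the range of $V$, so $V^\dagger$ is isometric on it. Choose $r$ with $H(D)<r<H(E)$, and apply Lemma 8 to $\omega_E$, with $Z$ consisting of $m=\lfloor nr\rfloor$ qubits. The state
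$$\tilde\sigma=V^{\dagger\otimes n}(\omega_B^{\otimes n}\otimes\tau_n)V^{\otimes n}$$
approaches $\sigma^{\otimes n}$ in trace norm. Hence $H(\tilde\sigma_{D^n})+1<m$ for large $n$.

Fix such an $n$. From now on, a *round* consists of $n$ channel uses, and we drop $n$ from the notation. It suffices to achieve $H(\omega_B)$ per round. Implicit constants may depend on the objects fixed so far.

Write $\tilde\sigma_D=\sum_yq(y)|y\rangle\langle y|$ with all $q(y)>0$, and restrict $D$ to the span of these vectors. Let $c(y)$ be a Huffman code for $q$, with the empty word if $q$ is a point mass. Its expected length is less than $m$, and every infinite binary string begins with exactly one codeword.

### 2) The stack

Let $K$ have a basis labelled by the infinite binary strings with finitely many ones. The *height* of a string is the position of its last one, and is zero for the zero string. Let $\Pi_u$ project onto heights at most $u$. It has rank $2^u$. Each protocol below uses only a finite-dimensional part of $K$.

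Concatenation defines two unitaries,
$$|z\rangle_Z|x\rangle_K\mapsto|zx\rangle_K,\qquad|y\rangle_D|x\rangle_K\mapsto|c(y)x\rangle_K.$$
We call them *pushing* $Z$ and $D$, and we call their inverses *popping* $Z$ and $D$.

### 3) Encoder

Draw independent seeds $s_1,\dots,s_T$, known to all terminals. They will be fixed at the end. Alice starts with her stack in the zero string. For $t=T,T-1,\dots,1$, she performs the following step:

1. Pop $Z$ and apply $W_{s_t}$, obtaining a system $E$.
2. Prepare a purification $|\phi\rangle_{R_tB}$ of $\omega_B$.
3. Apply $V^\dagger$ to $BE$, obtaining $A_tD$.
4. Push $D$.

Each step is an isometry, because the system $A_tD$ in item 3 lies in the support of $\tilde\sigma$.

Let $|\psi_t\rangle_{KX_t}$ be the state just before step $t$, where $X_t=R_{t+1}A_{t+1}\cdots R_TA_T$. Let $|\psi_0\rangle$ be the final state, and call the final stack $R_0$. Alice transmits $A_1,\dots,A_T$ in this order. The system $R=R_0R_1\cdots R_T$ purifies her input.

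We first bound
$$\beta_t(u)=\|(\mathbb 1-\Pi_u)|\psi_t\rangle\|^2.$$
Averaged over $s_t$, item 1 replaces $Z$ by a fixed state. The averaged reduced state of the stack therefore follows a classical chain: delete $m$ bits, and prepend $c(y)$ for a fresh $y\sim q$.

The height $g$ after deletion obeys $g'\le(g+|c(y)|-m)_+$. It is thus stochastically dominated by the supremum of a random walk with increments $|c(y)|-m$. These increments are bounded and have negative mean, so $\mathbb E\,2^{\gamma(|c(y)|-m)}\le1$ for some $\gamma>0$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb E\,\beta_t(u)\le2^{-\gamma(u-m)}\qquad\text{for all }t\text{ and all }u\ge m.\tag{5}$$
By (5) and concavity of the entropy, $\mathbb E\,H(R_0)=O(1)$, uniformly in $T$.

### 4) Relay

For a large integer $\ell\ge m$, set
$$\eta=2^{-\gamma(\ell-m)},\qquad T=\lceil4^\ell/\eta^2\rceil,\qquad L=\ell+\Big\lceil\tfrac2\gamma\log(2T^2)\Big\rceil.$$
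Note that $L=O(\ell)$.

The relay has its own stack, initially in the state $\Pi_\ell/2^\ell$. In round $t$, it proceeds as follows:

1. Pop $D$, transmit it, and receive $E$.
2. Test whether $E$ lies in the range of $W_{s_t}$.
3. If so, apply $W_{s_t}^\dagger$, push $Z$, and test whether the height is at most $L$.

Both tests are two-outcome projective measurements. If either fails, the relay *restarts*: it discards its systems and takes a fresh stack in the state $\Pi_\ell/2^\ell$.

Suppose the relay's stack and $X_{t-1}$ were in the state $|\psi_{t-1}\rangle$. Round $t$ would then undo Alice's step $t$. The range test would pass with certainty, and the state before the height test would be
$$|\phi\rangle_{R_tB_t}\otimes|\psi_t\rangle.\tag{6}$$

### 5) Restarts are rare

Let $p_t$ be the probability of a restart in round $t$ of the actual protocol, given the seeds.

**Lemma 9.** $\mathbb E\sum_{t=1}^Tp_t\le6\eta T$.

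*Proof.* Fix the seeds. Let $f_t$ be the probability that the *last* restart occurs in round $t$. These events are disjoint, so $\sum_tf_t\le1$. We bound $f_t$ from below in terms of $p_t$.

Let $\xi$ be the unnormalized state of $X_t$ on the event of a restart in round $t$. Neither Alice's steps $t,\dots,1$ nor the first $t$ rounds act on $X_t$. Hence
$$\operatorname{Tr}\xi=p_t,\qquad\xi\le\operatorname{Tr}_K\psi_t,\tag{7}$$
where $\psi_t=|\psi_t\rangle\langle\psi_t|$. After the restart, the relay's stack and $X_t$ are in the unnormalized state $\zeta=2^{-\ell}\Pi_\ell\otimes\xi$.

Let $N$ be the Kraus operator for passing every test in rounds $t+1,\dots,T$, and put $P=N^\dagger N$. Then $0\le P\le\mathbb 1$ and $f_t=\operatorname{Tr}P\zeta$.

Apply (6) repeatedly, with the triangle inequality at each height test. This shows that $N|\psi_t\rangle$ is within distance $\sum_{j>t}\sqrt{\beta_j(L)}$ of a unit vector. Thus
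$$\langle\psi_t|(\mathbb 1-P)|\psi_t\rangle\le\epsilon:=2\sum_{j=1}^T\sqrt{\beta_j(L)}.$$
By (5), Jensen's inequality and the choice of $L$, we have $\mathbb E\,\epsilon\le1/T$.

Splitting $|\psi_t\rangle=P|\psi_t\rangle+(\mathbb 1-P)|\psi_t\rangle$ gives
$$\psi_t\le2P\psi_tP+2(\mathbb 1-P)\psi_t(\mathbb 1-P)\le2P+2\epsilon\mathbb 1.$$
Put $\chi=\operatorname{Tr}_K(\Pi_\ell\psi_t\Pi_\ell)$. It follows that
$$f_t\ge\tfrac12\langle\psi_t|\zeta|\psi_t\rangle-\epsilon=2^{-\ell-1}\operatorname{Tr}(\xi\chi)-\epsilon.\tag{8}$$

The operator $\chi$ has rank at most $2^\ell$, and $\operatorname{Tr}_K\psi_t-\chi$ is positive with trace $\beta_t(\ell)$. Let $\Theta$ project onto the eigenvectors of $\chi$ with eigenvalue at least $\eta2^{-\ell}$. The other eigenvalues sum to at most $\eta$. By (7),
$$\operatorname{Tr}[(\mathbb 1-\Theta)\xi]\le\eta+\beta_t(\ell),$$
and hence
$$\operatorname{Tr}(\xi\chi)\ge\eta2^{-\ell}\big(p_t-\eta-\beta_t(\ell)\big).$$

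Substitute this into (8), sum over $t$, and average over the seeds. Since $\mathbb E\beta_t(\ell)\le\eta$,
$$1\ge\frac{\eta}{2\cdot4^\ell}\Big(\mathbb E\sum_tp_t-2\eta T\Big)-1.$$
Therefore $\mathbb E\sum_tp_t\le2\eta T+4\cdot4^\ell/\eta\le6\eta T$. ∎

### 6) Rate

Implement the relay isometrically, with a record register $J_t$ for round $t$. If there is no restart, $J_t$ is left in a fixed vector. Otherwise it lies in the orthogonal complement. There it stores which test failed, the discarded systems, and the purification of the fresh stack. Thus $\log|J_t|=O(\ell)$, and
$$H(J_t)\le h_2(p_t)+p_t\log|J_t|.$$

Let $J$ consist of all the records, the purification of the relay's initial stack, and its final stack. For large $\ell$, Lemma 9 and concavity of $h_2$ give
$$\tfrac1T\,\mathbb E\,H(J)\le h_2(6\eta)+O(\eta\ell)+O(\ell/T).$$
This tends to zero as $\ell\to\infty$.

For fixed seeds, the final state of $RB^TJ$ is pure. The systems $R_1,\dots,R_T$ are independent, each with entropy $H(\omega_B)$. Two applications of the Araki–Lieb inequality give
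$$I(R\rangle B^T)=H(RJ)-H(J)\ge TH(\omega_B)-H(R_0)-2H(J).$$
For some choice of seeds, $\frac1TI(R\rangle B^T)\ge H(\omega_B)-o(1)$ as $\ell\to\infty$. The theorem follows from (T1). ∎

## Appendix E: Proof of the Capacity Theorems

### 1) Proof of Theorem 4

(a) If $\mathsf M_A\ge0$, Proposition 2 gives $C_{\rm Q}=\log|A|$.

Conversely, suppose $C^*_{\rm Q\text{-}EA}=\log|A|$. By Proposition 1, some input makes both $I(F;A|D)$ and $I(F;B)$ at least $2\log|A|$. By (1), the first condition forces $H(A|D)=\log|A|$, that is, $\sigma=\pi_A\otimes\sigma_D$. The second then reads $H(B)+H(D)-H(E)\ge\log|A|$. Hence $\mathsf M_A\ge0$.

(b) If $\mathsf M_B>0$, apply Theorem 3.

Conversely, suppose $C_{\rm Q}=\log|B|$. By Proposition 1, some input has $I(F;B)=2\log|B|$ and $H(A|D)\ge\log|B|$. The first condition forces $\omega=\pi_B\otimes\omega_E$. Then $H(A|D)=\log|B|+H(E)-H(D)$, so $\mathsf M_B\ge0$. ∎

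### 2) Proof of Theorem 5

A unitary maps $\pi_A\otimes\pi_D$ to $\pi_B\otimes\pi_E$. If $|A|\le|B|$, this input gives $\mathsf M_A\ge2\log(|B|/|A|)\ge0$. If $|A|>|B|$, it gives $\mathsf M_B\ge\log(|A|/|B|)>0$. Theorem 4 and Proposition 1 complete the proof. ∎

### 3) Proof of Theorem 6

The converse is in Proposition 1. For achievability, let $\sigma$ attain $\mathsf Q_\leftrightarrow$. We may assume $|A|\ge2$.

*Product inputs.* If $\sigma$ is a product, Alice and the relay purify their inputs locally by $A'$ and $D'$. Apply (T4) to the resulting pure state of $A'$, $B$ and $D'E$. This achieves $\min\{H(A),H(B)\}=\mathsf Q_\leftrightarrow$.

This covers the case $H(D)=0$. It also covers the case $H(A|D)<H(B)$. There, $\sigma$ is a local maximum of the concave function $H(A|D)$, hence a global one, and so $\sigma=\pi_A\otimes\sigma_D$.

In the remaining case, $\mathsf Q_\leftrightarrow=H(B)$, and
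$$-H(E|F)=H(AD)-H(B)\ge H(D)>0.\tag{9}$$

*Initial entanglement.* Use the input $\pi_A\otimes\pi_D$, purified locally. If $H(D'E)=0$, then $A'B$ is pure and carries $\log|A|\ge\mathsf Q_\leftrightarrow$ ebits, so we are done. Otherwise (T4), with Bob as the helper, produces Alice–relay ebits at some rate $\mu>0$.

*One block.* Fix $\delta>0$. Alice prepares $\sigma_{FAD}^{\otimes n}$ and compresses $D^n$. She teleports it to the relay using $n(H(D)+\delta)$ ebits, and they use the channel $n$ times.

The relay then merges $E^n$ to Alice, who holds $F^n$. By (T3) and (9), this returns at least $n(H(D)-\delta)$ Alice–relay ebits. Alice now holds a purification of $\omega_B^{\otimes n}$. Entanglement concentration gives $n(H(B)-\delta)$ Alice–Bob ebits.

*Repetition.* An initial supply of $n(H(D)+2T\delta)$ Alice–relay ebits suffices for $T$ blocks. For fixed $T$ and $\delta$, the errors add and vanish as $n\to\infty$. Including the channel uses that create the initial supply, the rate approaches
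$$\frac{H(B)-\delta}{1+\big(H(D)/T+2\delta\big)/\mu}.$$
Let $T\to\infty$ and $\delta\to0$. ∎

## Appendix F: Proof of Theorem 7

Consider a code for the agreement channel, with arbitrary prior entanglement and with $RM$ maximally entangled. Let $G$ be Bob's share of the prior entanglement. A bar denotes the outcome of a computational-basis measurement.

The marginal channel to Bob measures both inputs and outputs $b(\bar A_i,\bar D_i)$. Let $U_i$ indicate the event $\bar A_i=\bar D_i$. Put $p_i=\Pr[U_i=1]$ and $p=\frac1n\sum_ip_i$.

### 1) Bob's output has little coherence

The relay may use later rounds to restore coherence to earlier outputs, so $B^n$ need not be classical. We first limit this effect.

Alice prepares all of $A^n$ at the start. Let $\Omega_i$ be the state of $RGB^i\bar A_{i+1}\cdots\bar A_n$ that would result from measuring her unused inputs after round $i$. Let $\Delta$ dephase the $B$ systems, and put
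$$\kappa_i=H(\Delta\Omega_i)-H(\Omega_i).$$
This equals the relative entropy of $\Omega_i$ with respect to $\Delta\Omega_i$, and $\kappa_0=0$.

The state $\Omega_i$ arises in two steps. First, extend $\Omega_{i-1}$ by the classical bit $U_i$. Each entropy in $\kappa_{i-1}$ increases by an amount in $[0,1]$, so their difference grows by at most 1. Second, compute $B_i$ from $(\bar A_i,U_i)$ and discard these two variables. This classical map commutes with dephasing, so it cannot increase the relative entropy.

Hence $\kappa_n\le n$. Since also $H(GB^n)\le H(G\bar B^n)$,
$$I(R\rangle GB^n)\le I(R\rangle G\bar B^n)+n.\tag{10}$$
Without assistance, $G$ is trivial and $I(R\rangle\bar B^n)\le0$. This proves $C_{\rm Q}\le1$.

Adding $H(R)$ to both sides of (10) gives
$$I(R;GB^n)\le I(R;G\bar B^n)+n.\tag{11}$$

### 2) Information in the measured output

Since $I(R;G)=0$ and $\bar B^n$ is classical,
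$$I(R;G\bar B^n)\le\sum_iH(\bar B_i)\le n(1+p\log d).\tag{12}$$

For a second bound, let Bob measure each output on arrival. This does not change the final state of $RG\bar B^n$. Let $Y_i$ be everything that he and the relay hold before use $i$, apart from $D_i$.

Compare the channel output with the state obtained by measuring $A_i$ and $D_i$ instead of using the channel. The joint state of $RY_iU_i$ is the same in both cases, where in the first case $U_i$ is read from $\bar B_i$. Given $U_i=1$, the system $\bar B_iE_i$ consists of classical copies of $\bar D_i$. Given $U_i=0$, the system $E_i$ adds at most $2\log|E|=4\log d$ to the mutual information. Therefore
$$
\begin{aligned}
I(R;Y_i\bar B_iE_i)&\le I(R;Y_i\bar D_iU_i)+4(1-p_i)\log d\\
&\le I(R;Y_iD_i)+1+4(1-p_i)\log d.
\end{aligned}
$$
We have $I(R;Y_1D_1)=0$, and the relay's processing cannot increase the mutual information. Summing over the rounds gives
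$$I(R;G\bar B^n)\le n\big(1+4(1-p)\log d\big).\tag{13}$$

Finally, $\min\{p,4(1-p)\}\le\frac45$. By (11)–(13),
$$2nQ-o(n)\le I(R;GB^n)\le n\big(2+\tfrac45\log d\big).$$
Hence $C^*_{\rm Q\text{-}EA}\le\frac25\log d+1$. ∎
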